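\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wb}{\bar{w}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generalization Analysis of alpha-SVRG:\\ Variance Reduction Overfits under Smoothness and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance reduction speeds up empirical risk minimization, yet it often disappoints in modern learning, and weakening it by a coefficient $\alpha$ has been reported to help. We prove that variance reduction can itself cause overfitting. This happens for smooth convex losses without label noise, where SGD has population risk $O(1/N)$ with $N$ samples. We start $\alpha$-SVRG from a model that already has this risk. After four epochs with averaged snapshots, its empirical risk is still $O(1/N)$, but its population risk can be of order $\alpha^2\mu$, where $\mu$ is the learning rate, however large $N$ is. A matching upper bound shows that this is the worst-case price of variance reduction. With the last-iterate snapshots used in practice, the population risk can reach $1/\mathrm{poly}(\log\log N)$ within $O(\log\log N)$ epochs. Further training does not repair the damage. In contrast, a warm start combined with randomly timed snapshots retains the rate of SGD for every $\alpha$, over any fixed number of epochs.
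\end{abstract}

\section{Introduction}
A learner receives independent samples $S=(x_1,\dots,x_N)$ from an unknown distribution. It wants a small population risk, but has access only to the empirical risk:
\begin{align}
J(w)=\E_x\, Q(w;x),\qquad J_S(w)=\frac1N\sum_{n=1}^N Q(w;x_n).
\end{align}
The $\alpha$-SVRG method of Yin et al.~\cite{yin} proceeds in epochs, which we take to have length $N$. Epoch $k$ starts from a snapshot $w_{k,0}=\wb_{k-1}$, with $\wb_0=w_0$. For $i=1,\dots,N$ it draws a fresh uniform index $n_i$ and sets
\begin{align}\label{eq:alg}
w_{k,i}=w_{k,i-1}-\mu\Big(\nabla Q(w_{k,i-1};x_{n_i})-\alpha\nabla Q(\wb_{k-1};x_{n_i})+\alpha\nabla J_S(\wb_{k-1})\Big).
\end{align}
This is the stochastic gradient (SGD) step for $\alpha=0$ and the SVRG step~\cite{jz} for $\alpha=1$. Three rules for the next snapshot are standard:
\begin{itemize}
\item[(A)] the average $\wb_k=\frac1N\sum_{i=0}^{N-1}w_{k,i}$, as in~\cite{xz,bubeck};
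\item[(L)] the last iterate $\wb_k=w_{k,N}$, as in~\cite{yin,xpv} and most implementations;
\item[(R)] an iterate chosen uniformly from $w_{k,0},\dots,w_{k,N-1}$, as in the analysis of~\cite{jz}.
\end{itemize}

SVRG performs poorly in deep learning~\cite{db}, and choosing $\alpha<1$ improves it~\cite{yin}. Motivated by evidence that gradient noise benefits both optimization and generalization, Xiao, Park and Vlaski~\cite{xpv} bounded the convergence rate of $\alpha$-SVRG on a strongly convex empirical risk. In that setting all convergent methods reach the same model. The question of whether variance reduction can lead to a \emph{worse model} remains.

Existing theory points the other way. For smooth convex losses, SGD is stable and generalizes~\cite{hrs,ly,sk}, and Lei, Wang and Yuan~\cite{lwy} recently obtained stability-based generalization guarantees for SVRG. The examples in which full-batch or multi-pass gradient methods overfit quickly~\cite{akl,ssk,livni,vkl} rely on nonsmooth losses. For smooth losses, Nesterov's method is known to be unstable~\cite{ak} and sharpness-aware methods can overfit~\cite{svk}. We know of no earlier proof that variance reduction causes overfitting.

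In this work we give such a proof, in a setting favorable to the learner: the losses are smooth and convex, one model fits all data, and the initial point is already accurate. For rule (A) we determine the resulting risk up to constants. For rule (L) we obtain a nearly constant lower bound, and for rule (R) we show that the effect is absent. The three rules are thus far from interchangeable for learning.

\section{Preliminaries}
This section fixes the setting and records the benchmarks for comparison. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Regularity Conditions}
\begin{assumption}[Smooth convex losses]\label{as:1}
Every $Q(\cdot;x)$ is convex and nonnegative and has a $\delta$-Lipschitz gradient. The learning rate satisfies $0<\mu\delta\le 1/8$.
\end{assumption}

\begin{assumption}[Interpolation and warm start]\label{as:2}
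There is a model $w^o$ with $\|w^o-w_0\|\le R$ and $Q(w^o;x)=0$ for all $x$. The deterministic initial point satisfies
\begin{align}\label{eq:warm}
J(w_0)\le \epsilon_N:=\frac{R^2}{\mu N}.
\end{align}
\end{assumption}
The level $\epsilon_N$ is the order of the risk that one pass of SGD guarantees from a cold start~\cite{sst}. Requiring~\eqref{eq:warm} only strengthens a lower bound.

\subsection{Gradient Noise Bounds}
Assumption~\ref{as:1} gives the following standard inequalities, where $Q=Q(\cdot;x)$:
\begin{gather}
\|\nabla Q(w)\|^2\le2\delta Q(w),\qquad Q(w')\le 2Q(w)+\delta\|w-w'\|^2,\label{eq:self}\\
\|\nabla Q(w)-\nabla Q(w')\|^2\le\delta\langle\nabla Q(w)-\nabla Q(w'),w-w'\rangle.\label{eq:coco}
\end{gather}
Given the past, the control variate $\xi_i=\nabla Q(\wb_{k-1};x_{n_i})-\nabla J_S(\wb_{k-1})$ therefore satisfies
\begin{align}\label{eq:noise}
\E\,\xi_i=0,\qquad \E\|\xi_i\|^2\le2\delta J_S(\wb_{k-1}).
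\end{align}

\subsection{Convergence and Generalization Benchmarks}
The next two statements adapt known arguments, from~\cite{jz} and~\cite{ly,sk} respectively. Their proofs are included for completeness.

\begin{theorem}[Empirical risk of $\alpha$-SVRG]\label{th:train}
Under Assumptions~\ref{as:1}--\ref{as:2}, rules (A) and (R) satisfy $\E J_S(\wb_k)\le 3(4/3)^k\epsilon_N$ for all $\alpha\in[0,1]$.
\end{theorem}

\begin{theorem}[Population risk of SGD]\label{th:sgd}
Under Assumptions~\ref{as:1}--\ref{as:2}, rules (A) and (R) with $\alpha=0$ satisfy $\E J(\wb_k)\le C^k\epsilon_N$.
\end{theorem}

\section{Generalization Analysis of $\alpha$-SVRG}
Our main result says that Theorem~\ref{th:sgd} fails for every fixed $\alpha>0$ when the snapshot is the average or the last iterate. The proofs are in Sec.~\ref{sec:proofs}.

\begin{theorem}[Overfitting of $\alpha$-SVRG]\label{th:main}
Let $\delta,R>0$, $\alpha\in(0,1]$, $0<\mu\delta\le1/8$ and $N\ge (C/\alpha\mu\delta)^{C}$. For each of the rules (A) and (L), there are a finite-dimensional problem satisfying Assumptions~\ref{as:1}--\ref{as:2} and an epoch $T$ with the following property. With probability at least $3/4$, all iterates of the first $T$ epochs lie within distance $R$ of $w_0$, and
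\begin{align}
J_S(\wb_T)\le C\epsilon_N,\qquad J(\wb_T)\ge c\,\mathcal E,
\end{align}
where
\begin{align}
&\text{for rule (A):}&T&=4,& \mathcal E&=\alpha^2\mu\delta^2R^2;\\
&\text{for rule (L):}&T&\le3+\log_2\ln N,& \mathcal E&=\frac{\alpha^4\mu^2\delta^3R^2}{(\ln\ln N)^{9}}.
\end{align}
Moreover, $\E J(\wb_k)\ge c\,\mathcal E$ for every $k\ge T$.
\end{theorem}

\begin{theorem}[Population risk of $\alpha$-SVRG]\label{th:upper}
Under Assumptions~\ref{as:1}--\ref{as:2}, for all $\alpha\in[0,1]$,
\begin{align}
&\text{for rule (A):}&\E J(\wb_k)&\le C^k\big(\epsilon_N+\alpha^2\mu\delta^2R^2\big);\label{eq:upA}\\
&\text{for rule (R):}&\E J(\wb_k)&\le C^k\epsilon_N.\label{eq:upR}
\end{align}
\end{theorem}
The proof of~\eqref{eq:upR} is a stability argument in the spirit of~\cite{lwy}, and we do not claim its method as new. For $N$ as in Theorem~\ref{th:main}, the second term of~\eqref{eq:upA} dominates, so the two theorems match.

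\begin{corollary}[Price of variance reduction]\label{cor}
Fix $k\ge4$, and let $\alpha,\mu,N$ be as in Theorem~\ref{th:main}. Under rule (A), the supremum over all problems satisfying Assumptions~\ref{as:1}--\ref{as:2} is
\begin{align}
\sup\ \E J(\wb_k)=\Theta\big(\alpha^2\mu\delta^2R^2\big),
\end{align}
with constants that depend only on $k$.
\end{corollary}

Rule (R) is safe only when it is given a warm start.

\begin{proposition}[Cold start]\label{prop}
Let $\alpha,\mu,N$ be as in Theorem~\ref{th:main}. There is a one-dimensional problem satisfying Assumptions~\ref{as:1}--\ref{as:2}, except for~\eqref{eq:warm}, on which rule (R) has $\E J(\wb_k)\ge c\,\alpha^2\mu^2\delta^3R^2$ for all $k\ge1$.
\end{proposition}

\subsection{Take-Away}
Take $\alpha=1$ and $\mu=1/(8\delta)$. Four epochs of SVRG with rule (A) can turn a model of risk $O(\delta R^2/N)$ into one of risk $\Omega(\delta R^2)$. Up to a constant, no point within distance $R$ of $w_0$ is worse. The empirical risk gives no warning. Projecting onto that ball does not prevent the failure either, because the iterates never leave it.

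The coefficient $\alpha$ controls the damage quadratically. Under rule (A), the guarantee of SGD is recovered once $\alpha\le1/(\mu\delta\sqrt N)$. This is a statistical reason to weaken variance reduction, and an analysis of the empirical risk cannot detect it. One can instead keep $\alpha=1$ by using both a warm start and rule (R). Theorem~\ref{th:main} and Proposition~\ref{prop} show that neither measure suffices alone.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:train}}
Let $A_0=J(w_0)$ and $A_k=\frac1N\sum_{i<N}\E J_S(w_{k,i})$. Both rules give $\E J_S(\wb_k)\le A_k$. By convexity, \eqref{eq:self} and~\eqref{eq:noise},
\[
\E\|w_{k,i}-w^o\|^2\le\E\|w_{k,i-1}-w^o\|^2-\tfrac{3\mu}2\E J_S(w_{k,i-1})+\tfrac\mu2A_{k-1}.
\]
Put $\Psi_k=\E\|\wb_k-w^o\|^2+\mu NA_k/2$. Summing over $i$ shows that $\frac32\mu NA_k$ and every $\E\|w_{k,i}-w^o\|^2$ are at most $\Psi_{k-1}$. Hence $\Psi_k\le\frac43\Psi_{k-1}$. Since $\Psi_0\le\frac32R^2$,
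\begin{align}\label{eq:Ak}
A_k\le3(4/3)^k\epsilon_N.
\end{align}

\subsection{Proof of Theorems~\ref{th:sgd} and~\ref{th:upper}}
Fix $n$. Let $w'$ be the run with the same random choices in which $Q(\cdot;x_n)$ is replaced by zero. Within epoch $k$, set
\[
d_i=w_{k,i}-w'_{k,i},\qquad V_i=\frac1N\sum_{j\ne n}\|\nabla Q(w_{k,i};x_j)-\nabla Q(w'_{k,i};x_j)\|^2 .
\]
Then $d_{i+1}=d_i-\mu(\chi+\psi)$, where $\chi$ collects the terms from samples other than $x_n$, and
\[
\psi=1_{\{n_{i+1}=n\}}\nabla Q(w_{k,i};x_n)-\alpha\big(1_{\{n_{i+1}=n\}}-\tfrac1N\big)\nabla Q(\wb_{k-1};x_n).
\]
Condition on the past. By~\eqref{eq:coco}, $\langle d_i,\E\chi\rangle\ge V_i/\delta$. Also $\E\|\chi\|^2\le2V_i+2\alpha^2V_0$, $\E\psi=\nabla Q(w_{k,i};x_n)/N$, and
\[
\E\|\psi\|^2\le\tfrac2N\big(\|\nabla Q(w_{k,i};x_n)\|^2+\|\nabla Q(\wb_{k-1};x_n)\|^2\big).
\]
Expanding the square and using~\eqref{eq:self} and $\mu\delta\le1/8$ gives
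\[
\E\|d_{i+1}\|^2\le\big(1+\tfrac1N\big)\|d_i\|^2-12\mu^2V_i+4\alpha^2\mu^2V_0+\tfrac{10\mu^2\delta}{N}\big(Q(w_{k,i};x_n)+Q(\wb_{k-1};x_n)\big).
\]
Now take full expectations, including an average over $n$. Let $\Phi_{k-1}=\E[\|d_0\|^2+4\alpha^2\mu^2NV_0]$, so that $\Phi_0=0$. For every $i\le N$,
\[
\E\|d_i\|^2+12\mu^2\sum_{j<i}\E V_j\le e\big(\Phi_{k-1}+10\mu^2\delta(A_k+A_{k-1})\big).
\]
Under rule (R), the next values of $\E\|d_0\|^2$ and $\E V_0$ are the averages of $\E\|d_j\|^2$ and $\E V_j$ over $j<N$. So $\Phi_k$ is at most $4/3$ times the right side. Under rule (A) with $\alpha=0$, the same follows from convexity of $\|\cdot\|^2$. In both cases~\eqref{eq:Ak} yields $\delta\Phi_k\le C^k\epsilon_N$.

Since $\wb'_k$ is independent of $x_n$, we have $\E J(\wb_k')=\E Q(\wb'_k;x_n)$. Two uses of~\eqref{eq:self} give $\E J(\wb_k)\le4A_k+3\delta\Phi_k$. This proves Theorem~\ref{th:sgd} and~\eqref{eq:upR}.

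For~\eqref{eq:upA}, let $w''$ be the run of rule (A) with $\alpha=0$ and the same data and indices. By~\eqref{eq:coco} and~\eqref{eq:noise}, a step of epoch $k$ increases $\E\|w-w''\|^2$ by at most $4\alpha^2\mu^2\delta A_{k-1}$. Convexity and~\eqref{eq:Ak} then give $\E\|\wb_k-\wb_k''\|^2\le C^k\alpha^2\mu\delta R^2$. Apply~\eqref{eq:self} and Theorem~\ref{th:sgd} to conclude.

\subsection{Construction for Theorem~\ref{th:main}}
The model has one block of coordinates for each possible training set. Mass in the block of the actual training set is free on the training data and costly on fresh data, a device that goes back to~\cite{ssss,feldman}. As in~\cite{ssk,livni}, the iterates record the training set, and a maximum of affine functions selects its block. Smoothness allows this step to deposit only a polynomially small mass.

The new ingredient is a smooth convex \emph{amplifier}. Its gradient moves mass into a further layer of coordinates, while erasing the mass that triggers it. In SGD the push therefore stops almost at once. We use a slowly moving ``clock'' coordinate to switch the amplifier on in time for a snapshot. The stored full gradient then keeps pushing for an entire epoch, and for samples that are not drawn nothing cancels the push.

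We build a loss $q$ for learning rate $\eta=\mu\delta/10$ and initial point $0$, and rescale at the end. Every use of ``$N$ is large'' follows from an inequality $N^{c}\ge (C\ln N/\alpha\eta)^C$, and hence from the hypothesis on $N$.

\emph{Parameters.} Let $K=4$ for rule (A) and $K=2+\lceil\log_2\ln N\rceil$ for rule (L). Set
\begin{gather*}
\tau=N^{-3/5},\quad b=N^{-17/10},\quad g_0=N^{-11/5},\quad \theta=\eta\tau N/64,\\
a=\frac1{\eta NK^2},\quad D=100\eta aN,\quad \rho=10^5K,\quad \bar g^2=\frac{\eta Na^2}{4\rho}.
\end{gather*}
Define $s_0=0$, $s_1=\eta g_0N/600$ and, for $1\le k<T$,
\begin{align}\label{eq:rec}
g_k=\frac{\varepsilon_ks_k}2,\qquad s_{k+1}=\frac{\alpha\eta g_k\sqrt N}{3200},\qquad \Lambda_k=a^2+2\rho g_k^2,\qquad W_k=\frac{\Lambda_k}a.
\end{align}
The number of layers $T$, the couplings $\varepsilon_k$ and the thresholds $\beta_k$ depend on the rule.

For rule (A), take $T=4$, $\varepsilon_1=\varepsilon_2=1$, $\varepsilon_3=2\bar g/s_3$ and $\beta_k=(k/2-1/4)D$. Up to constants and powers of $\alpha$ and $\eta$, the numbers $s_1,s_2,s_3,\varepsilon_3$ equal $N^{-6/5},N^{-7/10},N^{-1/5},N^{-3/10}$. Moreover $g_3=\bar g$, so
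\begin{align}\label{eq:sA}
s_T=\Theta(\alpha\sqrt\eta).
\end{align}

For rule (L), take $\varepsilon_k^2=\min\{1,a/(\sqrt\rho\,s_k)\}$ and $\beta_k=kD-2W_k$. Then
\[
s_{k+1}=\min\Big\{\frac{\alpha\eta\sqrt N}{6400}s_k,\ \sqrt{s_*s_k}\Big\},\qquad s_*=\frac{\alpha^2\eta^2Na}{6400^2\sqrt\rho}=\Theta(\alpha^2\eta K^{-5/2}).
\]
Let $T$ be the first $k$ with $s_k\ge s_*/(10K)^2$. For large $N$ we have $T\ge2$ and $s_2\ge N^{-4/5}\ge a$. From $k=2$ onward, $\ln(s_*/s_k)$ is therefore halved at each step, starting from at most $\ln N$. Hence $T\le K$ and
\begin{align}\label{eq:sL}
c\,\alpha^2\eta K^{-9/2}\le s_T\le s_*,\qquad \varepsilon_k^2\Lambda_k\le2a^2,\qquad \varepsilon_kg_k\le a .
\end{align}
Also $g_k^2\le as_*/(4\sqrt\rho)\le\bar g^2$.

For both rules, large $N$ and $1\le k<T$, we thus have
\begin{align}\label{eq:cond}
\varepsilon_k\le1,\qquad s_{k+1}\ge10Ks_k,\qquad g_k\le\bar g,\qquad W_k\le D/100,\qquad \rho s_T\le C.
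\end{align}

\emph{Data and variables.} The datum $x$ is uniform on $\mathcal X=\{1,\dots,N^3\}$, and $B$ ranges over the $N$-element subsets of $\mathcal X$. The model $w$ consists of a vector $u\in\mathbb R^{\mathcal X}$, a scalar $y$, scalar clocks $t_1,\dots,t_{T-1}$, and layers $Z=(z^1,\dots,z^T)$. Layer $k$ has one block $z^k_B$ for each $B$. This block is a scalar if $k=1$, and a vector $(z^k_{B,x})_{x\in\mathcal X}$ if $k\ge2$.

\emph{Loss.} Let $h_g(r)=\int_0^r\min\{\max\{s,0\},g\}\,ds$ be the Huber hinge, and let $H_k=h_{\Lambda_k}/\Lambda_k$. Define
\begin{align*}
\ell_B(w)&=b\Big(\sum_{x\in B}u_x-\theta\Big)+g_0z^1_B,\\
\mathcal K_{k,x}&=\{w:\ \varepsilon_k\|z^k_B\|+z^{k+1}_{B,x}\le0\text{ for all }B\},\\
P_k(w;x)&=h_{g_k}\big(\dist(w,\mathcal K_{k,x})\big).
\end{align*}
The loss $q$ is the sum of a recorder, a selector, $T-1$ amplifiers and a readout:
\begin{align*}
q^{\rm rec}(w;x)&=h_\tau\big((1-y)/\sqrt N-u_x\big),\\
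q^{\rm sel}(w)&=\min_{w'}\Big\{\max\{0,\max_B\ell_B(w')\}+\tfrac12\|w-w'\|^2\Big\},\\
q^k(w;x)&=h_{100a}(2KD-t_k)+H_k\big(a(t_k-\beta_k)+P_k(w;x)\big),\qquad 1\le k<T,\\
q^{\rm out}(w;x)&=\tfrac12\sum_{B\not\ni x}\|z^T_B\|^2 .
\end{align*}

\begin{lemma}[Regularity]\label{le:reg}
Each $q(\cdot;x)$ is convex with a $10$-Lipschitz gradient. There are a point $w^o$ with $\|w^o\|\le C$ and a number $q^o\ge0$ such that, for all $w$ and $x$,
\[
q(w^o;x)=q^o,\qquad q(w;x)\ge q^o+q^{\rm out}(w;x),\qquad q(0;x)\le C/(\eta N).
\]
\end{lemma}
\begin{proof}
The set $\mathcal K_{k,x}$ is a closed convex cone, and $P_k$ is the Moreau envelope of $g_k\dist(\cdot,\mathcal K_{k,x})$. So $P_k$ is convex, and $\nabla P_k$ is $1$-Lipschitz with norm at most $g_k$. The function $H_k$ is convex, and $H_k'$ is $1/\Lambda_k$-Lipschitz with values in $[0,1]$. Hence $q^k$ is convex, with smoothness constant at most $1+(a^2+g_k^2)/\Lambda_k+1\le3$. Amplifiers of equal parity use disjoint variables, so their sum has constant at most $6$. The other three terms are convex with constants $2$, $1$ and $1$.

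The function $t\mapsto h_{100a}(2KD-t)+H_k(a(t-\beta_k))$ is a lower bound on $q^k$, and it has a minimizer in $[0,2KD]=[0,200/K]$. Let $q^o$ be the sum of these minimum values. Let $w^o$ have these minimizers as its clocks, with $y=1$, $u=0$ and $Z=0$. This gives the first two claims. Finally, $\beta_k>0$ implies $q(0;x)\le\tau/\sqrt N+200aK^2D\le C/(\eta N)$.
\end{proof}

We need one explicit gradient. Suppose all blocks with index $B\ne S$ vanish, and write $(z,\zeta)=(z^k_S,z^{k+1}_{S,x})$. The cone $\mathcal K_{k,x}$ is a product over $B$, so $\nabla P_k$ is supported on $(z,\zeta)$. If $\zeta\le0$, projecting onto $\{\varepsilon_k\|z\|+\zeta\le0\}$ gives
\begin{align}\label{eq:gradP}
\nabla P_k=\min\Big\{g_k,\frac{(\varepsilon_k\|z\|+\zeta)_+}{\sqrt{1+\varepsilon_k^2}}\Big\}\frac{(\varepsilon_kz/\|z\|,\ 1)}{\sqrt{1+\varepsilon_k^2}},
\end{align}
read as zero when $z=0$. Its $z$-part is $\lambda z$ with $0\le\lambda\le\varepsilon_k^2$. At every point, whatever the sign of $\zeta$, the function $P_k$ is nondecreasing in each entry of $z^{k+1}$.

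\subsection{Proof of Theorem~\ref{th:main}}
Let $U_k$ be the set of training samples not drawn in any epoch $j\ge1$ with $k-3\le j\le k$. Let $\mathcal G$ be the event that
\begin{itemize}
\item the $N$ samples are distinct, so that $S$ is one of the sets $B$;
\item no sample is drawn more than $\ln N$ times in any one of the first $K$ epochs;
\item $|U_k|\ge N/64$ for all $k\le K$.
\end{itemize}
The first two conditions fail with probability at most $1/N$ and $KN/\lceil\ln N\rceil!$, respectively. The third fails with probability at most $Ke^{-cN}$, by the bounded differences inequality and $e^{-4}>1/64$. So $\Pr(\mathcal G)\ge0.95$ for large $N$.

Note that a term of the loss that does not depend on $x$ contributes exactly its current gradient to~\eqref{eq:alg}.

\begin{lemma}[Only the block of $S$ moves]\label{le:sel}
On $\mathcal G$, the following hold at all iterates of the first $T$ epochs. We have $z^k_B=0$ for all $k$ and all $B\ne S$. We have $\nabla q^{\rm sel}=\pi\nabla\ell_S$ for some $\pi\in[0,1]$, and $\pi=1$ at $w_{1,i}$ for $i\ge N/16$. Finally, $0\le y\le KN^{-1/10}$, $0\le u_x\le\tau K(1+\ln N)$ for $x\in S$, and $u_x=0$ for $x\notin S$.
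\end{lemma}
\begin{proof}
We use induction along the run. The bounds on $u$ and $y$ keep the recorder in its linear regime for large $N$. A step therefore adds $\eta\tau/\sqrt N$ to $y$, and adds
\[
\eta\tau\big((1-\alpha)1_{\{x\text{ is drawn}\}}+\alpha/N\big)-\eta b\pi
\]
to $u_x$ for each $x\in S$. Since $b\le\alpha\tau/(2N)$, this increment is at least $\alpha\eta\tau/(2N)$. The increment of $\Sigma=\sum_xu_x$ lies in $[\eta\tau/2,\eta\tau]$. The stated bounds on $u$ and $y$ follow, as does $u_x\ge\alpha\Sigma/(2N)$ for $x\in S$. Averaging preserves these relations.

The iterates with $\Sigma\le\theta$ form an initial segment of epoch~1, because $\Sigma>\theta$ already at $\wb_1$. Along this segment $Z=0$ and all $\ell_B\le0$, so $\nabla q^{\rm sel}=0$.

Now suppose $\Sigma>\theta$. A step changes $z^1_S$ by at most $\eta(g_0+3g_1)$, so $g_0|z^1_S|\le4KN^{-12/5}$. Each $B\ne S$ omits an element of $S$. With $G^2=\|\nabla\ell_B\|^2\le2N^{-12/5}$ and $N$ large, this gives
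\[
\ell_S-\ell_B\ge\frac{b\alpha\theta}{2N}-g_0|z^1_S|\ge\frac{\alpha\eta}{128}N^{-23/10}-4KN^{-12/5}>2G^2 .
\]
The vector $\nabla q^{\rm sel}(w)$ is a subgradient of $\max\{0,\max_B\ell_B\}$ at a point within distance $G$ of $w$. Moving to that point changes each $\ell_B$ by at most $G^2$, so only $\ell_S$ and $0$ can be active there. Thus $\nabla q^{\rm sel}=\pi\nabla\ell_S$. At $w_{1,i}$ with $i\ge N/16$ we have $\Sigma\ge2\theta$, so $\ell_S>2G^2$ and $\pi=1$.

The amplifiers and the readout have zero gradient on the vanishing blocks $B\ne S$. These blocks therefore stay zero, which closes the induction.
\end{proof}

In particular, the readout has zero gradient on every training sample. Each clock advances by between $98\eta a$ and $101\eta a$ per step. Hence during the first $T$ epochs it stays in $[0,2KD-100a]$, where $h_{100a}(2KD-t_k)$ is linear.

We call gate $k$ \emph{closed} at $w$ if the factor $H_k'(a(t_k-\beta_k)+P_k(w;x))$ equals $0$ for all $x\in S$, and \emph{open} if it equals $1$ for all $x\in S$. If $z^{k+1}\le0$ entrywise and $\|Z\|\le\rho s_k$, then $P_k\le g_k\varepsilon_k\rho s_k\le\Lambda_k$. Therefore
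\begin{align}
t_k\ge\beta_k+W_k&\ \Longrightarrow\ \text{gate $k$ is open},\label{eq:open}\\
t_k\le\beta_k-W_k,\quad z^{k+1}\le0,\quad \|Z\|\le\rho s_k&\ \Longrightarrow\ \text{gate $k$ is closed}.\label{eq:closed}
\end{align}

\begin{lemma}[Amplification]\label{le:amp}
With probability at least $0.9$, the event $\mathcal G$ occurs and the following hold for all $1\le k\le T$:
\begin{itemize}
\item[(i)] throughout epoch $k$, $\|Z\|\le\rho s_k$ and $z^j\le0$ for all $j>k$;
\item[(ii)] at $\wb_k$, all gates $j>k$ are closed, and gate $k$ is open if $k<T$;
\item[(iii)] at $\wb_k$, the negative part of $z^k_S$ has norm at least $s_k$.
\end{itemize}
\end{lemma}
\begin{proof}
All gates are closed at $\wb_0=0$. Suppose the claims hold for the epochs before $k$. Then gates $j\ge k$ were closed at all snapshots used so far. So the control variates vanish, up to and including epoch $k$, on the layers $j>k$ and on the clocks $j\ge k$.

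\emph{Step 1: signs.} A layer $j>k$ is pushed downward by amplifier $j-1$. By~\eqref{eq:gradP}, amplifier $j$, if present, multiplies it by a factor in $[0,1]$. These layers therefore stay nonpositive.

\emph{Step 2: norm.} In this step we condition only on the history before epoch $k$, and not on $\mathcal G$. Let $p(w;x)$ be the $Z$-gradient of the amplifiers and the readout. Each of its summands $p'$ satisfies $\|p'\|^2\le\langle p',Z\rangle$. This is immediate for the readout. For an amplifier, $p'=\kappa(w-\Pi w)$, where $\kappa\in[0,1]$ and $\Pi$ is the projection onto a convex cone, and $\langle w-\Pi w,w\rangle=\|w-\Pi w\|^2$.

Every layer occurs in at most two summands, so $\|p\|^2\le2\langle p,Z\rangle$. At the snapshot only the amplifiers $j<k$ contribute, so there $\|p\|^2\le2\sum_{1\le j<k}g_j^2$. The $Z$-gradient of the selector always has norm at most $g_0$. We expand the square, separating the selector by the inequality $\|r+r'\|^2\le(1+\frac1N)(\|r\|^2+N\|r'\|^2)$. This gives
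\[
\E\big[\|Z_{i+1}\|^2\mid\text{past}\big]\le\big(1+\tfrac1N\big)\big(\|Z_i\|^2+v\big),\qquad v=4\alpha^2\eta^2\sum_{1\le j<k}g_j^2+N\eta^2g_0^2 .
\]
Thus $(1+\frac1N)^{-i}\|Z_i\|^2+(N-i)v$ is a nonnegative supermartingale. By~\eqref{eq:rec} and~\eqref{eq:cond}, $Nv\le10^8s_k^2$. The maximal inequality yields
\begin{align}\label{eq:fail}
\Pr\Big(\max_{i\le N}\|Z_i\|>\rho s_k\Big)\le e\,\frac{\rho^2s_{k-1}^2+10^8s_k^2}{\rho^2s_k^2}\le\frac{2e}{100K^2}.
\end{align}
We exclude this event, and (i) follows. The rest of the argument is deterministic on $\mathcal G$.

\emph{Step 3: gates.} Up to and including epoch $k$, a clock $j\ge k$ advances by between $0.99D/N$ and $D/N$ per step. It advances by exactly $D/N$ when its gate is closed. We apply~\eqref{eq:open} and~\eqref{eq:closed}, recalling that $W_j\le D/100$.

Under rule (A), these clocks lie in $[0.49kD,0.5kD]$ at $\wb_k$. For $j>k$ this gives $t_j\le\beta_j-D/4$. For $j=k\le3$ it gives $t_k\ge\beta_k+D/5$. So (ii) holds. At $w_{k,i}$ with $i\le N/8$ we have $t_k\le\beta_k-D/8$, so gate $k$ is closed there.

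Under rule (L), for $j>k$ we have $t_j\le kD\le\beta_j-W_j$. So gate $j$ is closed throughout epoch $k$, and likewise throughout all earlier epochs. If $k<T$, it follows that $t_k=(k-1)D$ at $\wb_{k-1}$. Gate $k$ is then closed at $w_{k,i}$ unless $iD/N>D-3W_k$. This leaves at most $3W_kN/D\le0.03W_k/(\eta a)$ steps, and each delays the clock by at most $\eta a$. Hence $t_k\ge kD-W_k=\beta_k+W_k$ at $\wb_k$, and (ii) holds.

In step $i$ of epoch $k$, amplifier $k$ contributes a gradient $\lambda_iz^k_S$ to layer $k$, with $0\le\lambda_i\le\varepsilon_k^2$. Set $\lambda_i=0$ if $k=T$. Using~\eqref{eq:sL}, we have shown that
\begin{align}\label{eq:erase}
\text{(A):}\quad \lambda_i=0\ \text{ for } i\le N/8;\qquad\qquad \text{(L):}\quad \sum_{i=1}^N\eta\lambda_i\le0.03\,\frac{\varepsilon_k^2\Lambda_k}{a^2}\le\frac1{10}.
\end{align}

\emph{Step 4: mass in layer 1.} Let $k=1$, and let $r_i$ be the value of $-z^1_S$ at $w_{1,i}$. By Lemma~\ref{le:sel},
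\[
r_i=(1-\eta\lambda_i)r_{i-1}+\eta g_0\pi_i,\qquad r_0=0,
\]
where $\pi_i\in[0,1]$, and $\pi_i=1$ for $i\ge N/16+1$. All $r_i$ are nonnegative. Under rule (A), \eqref{eq:erase} shows that the indices $i\le N/8$ alone contribute $(1/512-O(1/N))\eta g_0N\ge s_1$ to the average. Under rule (L), it gives $r_N\ge\eta g_0N/2\ge s_1$.

\emph{Step 5: mass in layer $k\ge2$.} Fix $x\in U_k$. Before epoch $k$, the entry $z^k_{S,x}$ can leave zero only when $x$ is drawn while gate $k-1$ is not closed. Under rule (A), $x$ has never been drawn, since $k\le4$. Under rule (L), that gate was closed before epoch $k-1$, and $x$ is not drawn in epoch $k-1$. So $z^k_{S,x}=0$ at $\wb_{k-1}$.

At that snapshot, gate $k-1$ is open and $\varepsilon_{k-1}\|z^{k-1}_S\|\ge2g_{k-1}$. By~\eqref{eq:gradP}, the derivative of $q(\cdot;x)$ in $z^k_{S,x}$ equals
\[
g'=g_{k-1}\big/\sqrt{1+\varepsilon_{k-1}^2}\ \ge\ g_{k-1}/2.
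\]
The other training losses have zero derivative in this entry at $\wb_{k-1}$. Since $x$ is not drawn in epoch $k$, the value $r_i$ of $-z^k_{S,x}$ at $w_{k,i}$ obeys
\[
r_i=(1-\eta\lambda_i)r_{i-1}+\alpha\eta g'/N,\qquad r_0=0 .
\]
By~\eqref{eq:erase}, its value at $\wb_k$ is at least $(1/128-O(1/N))\alpha\eta g'$ under rule (A), and at least $0.9\alpha\eta g'$ under rule (L). Both exceed $\alpha\eta g_{k-1}/400$. There are at least $N/64$ such entries, so (iii) follows from~\eqref{eq:rec}.

Summing~\eqref{eq:fail} over at most $K$ epochs and adding $\Pr(\mathcal G^c)$ bounds the total failure probability by $0.1$.
\end{proof}

We now read off the theorem. Let $J$ and $J_S$ refer to the nonnegative loss $q-q^o$, and work on the event of Lemma~\ref{le:amp}.

\emph{Population risk.} A fresh datum lies outside $S$ with probability at least $1/2$. By Lemma~\ref{le:reg}, $J(w)\ge\|z^T_S\|^2/4$ for every $w$. Hence $J(\wb_T)\ge s_T^2/4$.

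\emph{Later epochs.} Every training loss is nondecreasing in each entry of $z^T_S$, and the update~\eqref{eq:alg} is unbiased. Condition on the first $T$ epochs. The mean of $z^T_S$ at any later snapshot is then entrywise at most its value at $\wb_T$. By (iii) and Jensen's inequality, the conditional mean of $\|z^T_S\|^2$ remains at least $s_T^2$. Thus $\E J(\wb_k)\ge s_T^2/5$ for all $k\ge T$.

\emph{Bounded iterates.} During the first $T$ epochs, $\|Z\|\le\rho s_T\le C$ and each clock is at most $200/K$. Lemma~\ref{le:sel} gives $\|u\|+|y|\le1$. So $\|w\|\le C$.

\emph{Empirical risk under rule (L).} At $\wb_T$, the recorder is at most $\tau/\sqrt N$ and the selector is at most $b\Sigma+g_0|z^1_S|$. Both are at most $1/N$. Since $H_k(r)\le r_+$, we have $q^k\le Ca+P_k$. By~\eqref{eq:sL}, \eqref{eq:cond} and Cauchy--Schwarz,
\[
\frac1N\sum_{x\in S}P_k(\wb_T;x)\le g_k\big(\varepsilon_k+N^{-1/2}\big)\|Z\|\le Ca .
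\]
Therefore $J_S(\wb_T)\le2/N+CKa\le C/(\eta N)$.

\emph{Rescaling.} Set $w_0=0$ and
\[
Q(w;x)=\frac{\delta R_0^2}{10}\big(q(w/R_0;x)-q^o\big),\qquad R_0=cR.
\]
The run on $Q$ with learning rate $\mu$ is $R_0$ times the run on $q$ with learning rate $\eta$. For small enough $c$, Lemma~\ref{le:reg} gives Assumptions~\ref{as:1}--\ref{as:2}, and the iterates have norm at most $R$. The bounds~\eqref{eq:sA} and~\eqref{eq:sL} give the two values of $\mathcal E$. Under rule (A), Theorem~\ref{th:train} and Markov's inequality give $J_S(\wb_4)\le C\epsilon_N$ with probability at least $0.9$. All claims therefore hold together with probability at least $3/4$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop}}
By scaling, take $\delta=R=1$, $w_0=0$ and $w^o=1$. The loss is $\frac12(w-1)_+^2$ with probability $1/N$. Otherwise it is equally likely to be $\frac12(1-w)_+^2$ or $0$.

For large $N$, with probability at least $1/4$, the first loss is absent from $S$ and the second makes up a fraction $f\in[1/3,2/3]$ of it. Condition on such an $S$. All training losses are nonincreasing, so $w_{1,i}\ge\alpha\mu\sum_{j\le i}(f-I_j)$, where the $I_j$ are independent Bernoulli$(f)$ variables. The snapshot index is at least $N/2$ with probability at least $1/3$. By the Berry--Esseen theorem, $\wb_1-1\ge c\,\alpha\mu\sqrt N$ with probability at least $c$.

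Later updates have nonnegative conditional mean. Jensen's inequality therefore gives $\E(\wb_k-1)_+^2\ge c\,\alpha^2\mu^2N$ for all $k\ge1$. The claim follows from $J(w)\ge(w-1)_+^2/(2N)$. \hfill$\square$

\section{Conclusion}
We have shown that variance reduction can destroy generalization on smooth convex problems while the empirical risk stays small. With averaged snapshots, the worst-case population risk after a fixed number of epochs, at least four, is $\Theta(\alpha^2\mu\delta^2R^2)$ for all large sample sizes. Last-iterate snapshots overfit almost as severely. Random snapshots with a warm start keep the rate of SGD.

These are worst-case statements. The examples have dimension exponential in $N\log N$ and very small constants, and they do not establish that the same mechanism operates in neural networks. Reducing the dimension, and finding a matching upper bound for last-iterate snapshots, remain open.

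\end{document}
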